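\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\Ap}{A_{\mathrm{pair}}}

\begin{document}

\title{Exact Rates of Group Testing with Limited Stages and Tests per Item, for Prevalence Above 0.307}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ items is defective independently with a fixed probability $p$. The defectives must be found in at most $s$ stages of pooled tests, with no item in more than $\Delta$ pools. For $1-3^{-1/3}\le p\le(3-\sqrt5)/2$, we determine the asymptotically optimal number of tests per item for every $s$ and $\Delta$, for both small-error and average-case zero-error testing. The optimum is given by a generalized Fibonacci recurrence, and is attained by a parallel form of binary splitting. The lower bound allows pools of any size and overlap. Below this range of $p$ the formula fails already for two stages, and above it individual testing is optimal.
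\end{abstract}

\section{Introduction}

In group testing, we look for the defective members of a set of items by testing pools of them. The outcome for a pool is positive when it holds a defective item, and negative otherwise. The subject began with Dorfman's scheme for screening blood samples \cite{dorfman}, and is surveyed in \cite{survey}.

We work in the probabilistic linear regime: there are $n$ items, each defective independently with a probability $p=1-q$ that does not depend on $n$. The counting bound says that about $H(p)n$ tests are needed, where $H$ is the binary entropy. Aldridge \cite{rates} showed that a version of Hwang's generalized binary splitting \cite{hwang} attains a rate above $0.95$ bits per test for all $p\le1/2$.

That algorithm makes free use of two resources which a laboratory has to ration:
\begin{itemize}
\item \emph{Stages.} Each test waits for the result of the one before. If tests are slow, they must instead be run in a small number $s$ of parallel batches.
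\item \emph{Tests per item.} An item can be returned for retesting many times. A physical sample can only be divided between a small number $\Delta$ of pools.
\end{itemize}
We ask how much of the rate of \cite{rates} can be kept, by any algorithm at all, when $s$ and $\Delta$ are fixed.

Two values of $p$ will matter:
\[ p_0=1-3^{-1/3}\approx0.3066,\qquad p^*=\frac{3-\sqrt5}{2}\approx0.3820. \]
Ungar \cite{ungar} proved that individual testing minimizes the average number of tests when $p>p^*$. For $p_0\le p<p^*$, the algorithm of \cite{rates} splits pools of two items, and uses
\[ \Ap=\frac{1+2p-p^2}{2-p} \]
tests per item. This is known to be optimal among \emph{nested} algorithms \cite{yao,zaman}; see \cite{MS} for unequal probabilities.

For one stage, individual testing is optimal at every $p$ \cite{individual}. The closest earlier work for more stages is \cite{twostage}, which gives upper and lower bounds for $s=2$. None of the designs studied there beats individual testing when $p\ge p_0$, but individual testing is shown to be optimal only for $p\ge p^*$. Multistage schemes with nested pools are optimized in \cite{nested}. Other results concern $p\to0$: see \cite{MT,COGHL} for two stages, and \cite{GGJZ,sparse} for a limited number of tests per item. We know of no published exact optimum for a fixed $s\ge2$ and a fixed $p<p^*$.

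Our main results, for $p_0\le p\le p^*$, are as follows:
\begin{itemize}
\item For every $s$ and $\Delta$, binary splitting can be scheduled to use $\Ap+(1-\Ap)/N$ tests per item as $n\to\infty$, for an explicit $N=N(s,\Delta)$. With no limit on $\Delta$, we have $N=(2/p)^{\lfloor(s-1)/2\rfloor}$. (Theorem \ref{ach})
\item No algorithm with $s$ stages, $\Delta$ tests per item and vanishing error probability does better. (Theorem \ref{con})
\end{itemize}
The lower bound is the main work. We prove no lower bound for $p<p_0$, and do not treat the combinatorial worst-case model that is also studied in \cite{rates}.

\section{Definitions and main results}

An \emph{$(s,\Delta)$-algorithm} runs in $s$ stages. In each stage it tests a finite list of pools, determined by the outcomes of earlier stages. On every run, each item is in at most $\Delta$ pools altogether. The algorithm then estimates the defective set, and makes an error unless the estimate is exactly right. We write $T$ for the number of tests and $\bar T$ for its mean. Following \cite{rates}, the number of tests per item is called the \emph{aspect ratio} $A$, and $H(p)/A$ is the \emph{rate}.

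\begin{definition}
Fix $s$ and $\Delta$. An aspect ratio $A$ is \emph{small-error achievable} if there are $(s,\Delta)$-algorithms with $T\le An$ on every run whose error probability tends to $0$ as $n\to\infty$. It is \emph{average-case achievable} if, for all large $n$, some $(s,\Delta)$-algorithm never errs and has $\bar T\le An$.
\end{definition}

Put $J=\lfloor(s-1)/2\rfloor$. Define
\begin{equation}\label{fib}
f_h=\begin{cases}2^{h-1}&1\le h<\Delta,\\ f_{h-1}+f_{h-2}+\dots+f_{h-\Delta+2}&h\ge\Delta,\end{cases}
\end{equation}
where the sum has $\Delta-2$ terms, and is $0$ if $\Delta\le2$. Then let
\[ N=1+(2-p)\sum_{h=1}^J\frac{f_h}{p^h},\qquad A_{s,\Delta}=\Ap+\frac{1-\Ap}{N}. \]

\begin{theorem}\label{ach}
Let $0<p\le p^*$ and $s,\Delta\ge1$. Every aspect ratio $A>A_{s,\Delta}$ is both small-error and average-case achievable.
\end{theorem}

\begin{theorem}\label{con}
Let $p_0\le p\le p^*$. There is a function $\eta$, depending only on $p$, with $\eta(0)=0$ and $\eta(\delta)\to0$ as $\delta\to0$, for which the following holds. For all $n,s,\Delta\ge1$, every $(s,\Delta)$-algorithm with error probability $\delta$ has
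\[ \bar T\ge\big(A_{s,\Delta}-\eta(\delta)\big)n. \]
For $p^*<p<1$, the same holds with $1$ in place of $A_{s,\Delta}$.
\end{theorem}

So for $p_0\le p\le p^*$ the optimal rate is exactly $H(p)/A_{s,\Delta}$, under either criterion. Table \ref{tab} gives an example. For $p_0\le p<p^*$, the formula has the following consequences.
\begin{itemize}
\item If $s=2$, then $A_{s,\Delta}=1$, so individual testing is optimal among all two-stage algorithms. More generally, $2j$ stages are no better than $2j-1$.
\item If $\Delta>J$, then $N=(2/p)^J$. Every two further stages multiply the gap to $\Ap$ by exactly $p/2$.
\item If $\Delta=2$, then $N=2/p$ for all $s\ge3$, so stages after the third are of no use.
\item For fixed $\Delta\ge3$, induction gives $f_h=\Theta(\varphi^h)$, where $\varphi$ is the positive root of $x^{\Delta-2}=x^{\Delta-3}+\dots+1$. The gap to $\Ap$ is therefore $\Theta\big((p/\varphi)^{s/2}\big)$. Here $\varphi=1$ for $\Delta=3$, it is the golden ratio for $\Delta=4$, and it tends to $2$ as $\Delta\to\infty$.
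\end{itemize}
In particular, three tests per item are necessary and sufficient to approach the rate of \cite{rates}. As Theorem \ref{con} is uniform in $s$ and $\Delta$, letting them grow with $n$ does not take us past that rate.

\begin{table}
\caption{Values of $N$ at $p=1/3$, where $A_{s,\Delta}=(14+1/N)/15$}\label{tab}
\centering
\begin{tabular}{c|ccccc}
$s$&$1,2$&$3,4$&$5,6$&$7,8$&$9,10$\\\hline
$\Delta=2$&1&6&6&6&6\\
$\Delta=3$&1&6&36&126&396\\
$\Delta=4$&1&6&36&216&1026\\
$\Delta\ge5$&1&6&36&216&1296
\end{tabular}
\end{table}

The constant $p_0$ in Theorem \ref{con} cannot be lowered. Dorfman's scheme with pools of three is a $(2,2)$-algorithm of aspect ratio $4/3-q^3$, which is less than $A_{2,2}=1$ whenever $p<p_0$. Thus $p_0$ is the exact two-stage counterpart of Ungar's cutoff.

\section{Algorithm}

The basic step is binary splitting on two items, which goes back to Ungar \cite{ungar}.

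\begin{algorithm}\label{pair}
We are given a \emph{leader} $a$ and a \emph{follower} $b$.
\begin{enumerate}
\item Test $\{a,b\}$. A negative outcome classifies both items, and we stop.
\item In the next stage, test $\{a\}$. If the outcome is negative, then $b$ is defective. If it is positive, then $a$ is defective and $b$ remains unclassified.
\end{enumerate}
\end{algorithm}

We run $J$ rounds of this step, each taking two stages, and finish with individual tests. Rounds are numbered backwards, from $J$ down to $1$. When $\Delta$ is small, an item cannot take part in every round, so we hold some items back to serve as followers later.

If $J=0$ or $\Delta=1$, then $A_{s,\Delta}=1$ and we test individually. Otherwise, put $f_0=1$ and
\[ e_0=\min\{J,\Delta-1\},\qquad e_j=\min\{J,j+\Delta-2\} \]
for $1\le j\le J$. The recurrence \eqref{fib} can then be written as
\begin{equation}\label{balance}
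f_h=\sum_{j:\,j<h\le e_j}f_j\qquad(1\le h\le J).
\end{equation}
Since $p^{-e_j}=p^{-j}+q\sum_{h=j+1}^{e_j}p^{-h}$, it follows that
\begin{equation}\label{mass}
\sum_{j=0}^Jf_jp^{-e_j}=1+(1+q)\sum_{h=1}^Jf_hp^{-h}=N.
\end{equation}

\begin{algorithm}\label{main}
Divide the items into classes $\mathcal C_0,\dots,\mathcal C_J$ of sizes $|\mathcal C_j|=nf_jp^{-e_j}/N+O(1)$.
\begin{enumerate}
\item For $h=J,J-1,\dots,1$, perform round $h$:
\begin{enumerate}
\item The leaders are the unclassified items of $\mathcal C_h$. The followers are the unclassified items of the classes $\mathcal C_j$ with $j<h\le e_j$.
\item Match as many leaders with followers as possible, and run Algorithm \ref{pair} on all the pairs in parallel. Test any unmatched leaders or followers individually.
\end{enumerate}
\item Test the unclassified items of $\mathcal C_0$ individually.
\end{enumerate}
\end{algorithm}

This classifies every item correctly in $2J+1\le s$ stages. An item of $\mathcal C_0$ is in at most $e_0+1\le\Delta$ pools. An item of $\mathcal C_j$ with $j\ge1$ is in at most $(e_j-j)+2\le\Delta$ pools.

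\section{Average-case analysis and achievable rate}

On average, Algorithm \ref{pair} classifies $2-p$ items with $2-q^2$ tests. Its mean saving over individual testing is therefore $g=q^2-p$, which is nonnegative for $p\le p^*$. We write
\[ \gamma=\frac{g}{2-p}=1-\Ap,\qquad\sigma=\gamma\Big(1-\frac1N\Big)=1-A_{s,\Delta}. \]

\begin{IEEEproof}[Proof of Theorem \ref{ach}]
At the start of a round, every earlier pool that contains an unclassified item also contains a known defective. So, given the outcomes so far, the unclassified items are still independently defective with probability $p$.

We claim that, for $j\le h\le e_j$, class $\mathcal C_j$ has $nf_jp^{-h}/N+o(n)$ unclassified items at the start of round $h$, with probability tending to $1$. For $h=e_j$ this is the size of the class. If the claim holds in round $h$, then by \eqref{balance} only $o(n)$ items are unmatched. Each matched follower remains unclassified independently with probability $p$, so the law of large numbers gives the claim in round $h-1$.

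The total number of pairs is thus
\[ \frac nN\sum_{h=1}^Jf_hp^{-h}+o(n)=\frac{N-1}{(2-p)N}\,n+o(n). \]
Each saves $g$ tests on average, so $T/n\to1-\sigma$ in probability. Since $T\le\Delta n$, the mean converges too, which proves the average-case claim. For the small-error claim we truncate, as in \cite{rates}: if a stage would take the total above $An$ tests, we stop and guess.
\end{IEEEproof}

\section{Lower bound and optimal rate}

We attribute every test to some negative test, which expresses the saving $n-\bar T$ as a sum over negative tests. We then give each nondefective item a budget of $\sigma/q$, and show that these budgets cover the whole saving.

Throughout, $p\ge p_0$. We may assume $s\ge2$, by adding an empty first stage if necessary. Put $\rho=p/q$, so that $\rho\ge3^{1/3}-1>0.44$. Since $r^{1/r}\le3^{1/3}$ for positive integers $r$,
\begin{equation}\label{cube}
r\le(1+\rho)^r\qquad(r=0,1,2,\dots).
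\end{equation}
A set $X$ is the defective set with probability $w(X)=p^{|X|}q^{n-|X|}$. We write $X+i$ for $X\cup\{i\}$ and $X-i$ for $X\setminus\{i\}$. Adding a new item to $X$ multiplies $w(X)$ by $\rho$.

\subsection{The last stage}

An item is \emph{cleared} once it has been in a negative pool. It is \emph{determined} if it is cleared, or if it is the only uncleared item of some positive pool (a definite defective in the sense of \cite{ABJ}).

Given an $(s,\Delta)$-algorithm, the \emph{modified algorithm} has the same first $s-1$ stages, and then tests each undetermined item individually. It never errs, though it may exceed the limit $\Delta$.

Let $\mathcal U$ be the set of items uncleared after $s-1$ stages. Let $\mathcal M$ be the set of items $i$ that are undetermined at that time and for which no last-stage pool $P$ of the original algorithm has $P\cap\mathcal U=\{i\}$. Put $M=\mathbb E|\mathcal M|$. The mean number of tests $\bar T'$ of the modified algorithm satisfies
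\begin{equation}\label{modify}
\bar T'\le\bar T+M.
\end{equation}
The next lemma is the disguised-item argument of \cite{individual}, applied conditionally. Let $C=\max_{r\ge2}\{-r\ln(1-q^{r-1})\}$, which is finite.

\begin{lemma}\label{last}
If $M>0$, the error probability $\delta$ of the original algorithm satisfies
\[ \delta\ge\min\{p,q\}\,\frac Mn\exp\Big(-\frac{C\bar T}{M}\Big). \]
\end{lemma}

\begin{IEEEproof}
Let $D_i$ be the event that every pool of the original algorithm containing $i$ has a defective other than $i$. On $D_i$, changing the status of $i$ changes no outcome and preserves $D_i$. Hence $\delta\ge\min\{p,q\}\,\mathbb P(D_i)$.

Condition on the outcomes $o$ of the first $s-1$ stages. This fixes $\mathcal U$, $\mathcal M$, $T$ and all the pools. The defective set now has the product distribution on $\mathcal U$, conditioned on an increasing event. If $i\in\mathcal M$, every pool $P\ni i$ has $|P\cap\mathcal U|\ge2$. Increasing events are nonnegatively correlated under a product distribution \cite{harris}, so
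\[ \mathbb P(D_i\mid o)\ge\prod_{P\ni i}\big(1-q^{|P\cap\mathcal U|-1}\big). \]
Thus $\sum_{i\in\mathcal M}\ln\mathbb P(D_i\mid o)\ge-CT$. Give each pair $(o,i)$ with $i\in\mathcal M$ the probability $\mathbb P(o)/M$. Jensen's inequality over these pairs yields $\sum_i\mathbb P(D_i)\ge M\exp(-C\bar T/M)$.
\end{IEEEproof}

\subsection{Attributing tests to negative tests}

From now on we study the modified algorithm. We turn it into a binary decision tree by revealing the outcomes in each stage one at a time. The next pool is always one with the fewest currently uncleared items among those left in the stage, with ties broken by a fixed rule.

For a node $v$, let $t(v)$ be its stage, and let $S_v$ be the set of items of its pool that are uncleared on arrival at $v$. A set $X$ that reaches $v$ is positive there exactly when it meets $S_v$. We call stages $1,\dots,s-2$, and their nodes, \emph{early}; the others are \emph{late}. Three facts will be used repeatedly.
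\begin{enumerate}
\item[F1.] If $X$ reaches $v$ and $i$ is uncleared at $v$, then $X+i$ reaches $v$.
\item[F2.] If two sets both reach $u$, they are tested with the same pools in stages $1,\dots,t(u)$, and in the same order as far as $u$.
\item[F3.] The paths of any two distinct sets part at some node.
\end{enumerate}

A \emph{visit} is a pair $(X,u)$ where $X$ reaches $u$, and its weight is $w(X)$. The total weight of all visits is $\bar T'$.

We give each visit $(X,u)$ an \emph{owner}. Put $Y=X\setminus S_u$. If $Y$ reaches $u$, the owner is $(Y,u)$. Otherwise the paths of $X$ and $Y$ part at a node $v$ before $u$; then the owner is $(Y,v)$, and we call $(X,u)$ \emph{redundant}. Since $Y\subseteq X$, the owner is always a visit with a negative outcome.

Let $(Y,v)$ be a negative visit, and write $r=|S_v|$. By F1, the nonredundant visits it owns are $(Y\cup Z,v)$ for $Z\subseteq S_v$. They have total weight $(1+\rho)^rw(Y)$. We keep track of two kinds of redundant visit $(X,u)$ that it owns:
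\begin{itemize}
\item \emph{repeats}, where $|X\cap S_u|=1$, each of weight $\rho w(Y)$;
\item \emph{doubles}, where $|X\cap S_u|=2$, each of weight $\rho^2w(Y)$.
\end{itemize}
Let $R$ and $B$ be the numbers of repeats and doubles owned by $(Y,v)$. Below, $\sum_{(Y,v)}$ always denotes a sum over \emph{early} negative visits.

\begin{lemma}\label{count}
We have
\[ n-\bar T'\le\sum_{(Y,v)}w(Y)\big(r(1+\rho)-(1+\rho)^r-\rho R-\rho^2B\big). \]
\end{lemma}

\begin{IEEEproof}
Give a pair $(X,i)$, where $i$ is an item, the weight $w(X)$. Call it \emph{hidden} if $X-i$ and $X+i$ have the same early outcomes, and let $\Phi$ be the total weight of hidden pairs. The pairs with $i\notin X$ have total weight $qn$, and such a pair is hidden unless $i$ is cleared early. Multiplying by $1+\rho=1/q$ gives
\[ n=\sum_{(Y,v)}w(Y)\,r(1+\rho)+\Phi. \]
So it suffices to show that the visits with late owners have total weight at least $\Phi$.

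Fix the early outcomes. Let $\mathcal H$ be the family of sets that produce them, and delete the items cleared early from all late pools. For a hidden pair $(X,i)$ with $X\in\mathcal H$, there are three possibilities after stage $s-1$.
\begin{enumerate}
\item[a)] Item $i$ is undetermined. Its test in stage $s$ is then a visit of weight $w(X)$, which has a late owner because $X-i\in\mathcal H$.
\item[b)] Item $i$ is cleared. We share the charge $w(X)$ equally among the pairs $(X,P)$, where $P$ runs over the negative pools of stage $s-1$ that contain $i$.
\item[c)] Item $i$ is the only uncleared item of a positive pool $P$. This pool is negative for $X-i\in\mathcal H$, so it belongs to stage $s-1$. We charge $w(X)$ to $(X-i,P)$.
\end{enumerate}

Take a pool $P$ of stage $s-1$, of size $k$, and a set $Y\in\mathcal H$ disjoint from it. The tests of $P$ on the sets $Y\cup Z$, for $Z\subseteq P$, are visits with late owners and total weight $(1+\rho)^kw(Y)$. Different pairs $(Y,P)$ give different visits. We check that this weight covers the charge on $(Y,P)$.

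Call an item of $P$ \emph{private} if it is in no other pool of stage $s-1$ that is negative for $Y$. Under b), a private item charges $w(Y)$, and any other item charges at most $w(Y)/2$. Under c), an item charges $\rho w(Y)$, and can do so only if none of the other items of $P$ is private. So the charge divided by $w(Y)$ is at most
\[ k,\qquad\frac{k+1}2+\rho,\qquad\text{or}\qquad\frac k2+k\rho, \]
according as $P$ has at least two, exactly one, or no private items. The first is at most $(1+\rho)^k$ by \eqref{cube}. The other two are at most $1+k\rho+\binom k2\rho^2$. For the second, this is an equality when $k=1$, and follows from $2\rho+k\rho^2\ge1$ when $k\ge2$. For the third, it follows from $\rho^2>1/6$ and the inequality $k(k-1)\ge6(k-2)$, valid for integers $k$.
\end{IEEEproof}

\subsection{Repeats are unavoidable}

Fix an early negative visit $(Y,v)$ with $r\ge2$. In the spirit of Ungar's proof \cite{ungar}, we compare the sets $Y+a$ for $a\in S_v$. All of them reach $v$ and are positive there. The repeats owned by $(Y,v)$ are exactly the visits $(Y+a,u)$ with $a\in S_v$, where $u$ comes after $v$ and its pool contains $a$ and misses $Y$. We call such a visit a repeat \emph{for $a$}.

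Say that $(Y,v)$ is \emph{tidy} if $R=r-1$ and each of its repeats $(Y+a,u)$ has $S_u=\{a\}$ and $t(u)>t(v)$.

\begin{lemma}\label{repeat}
We have $R\ge r-1$. If $(Y,v)$ is not tidy, then $R\ge r$ or $B\ge1$.
\end{lemma}

\begin{IEEEproof}
For distinct $a,b\in S_v$, the paths of $Y+a$ and $Y+b$ part at some node after $v$. The pool there misses $Y$ and contains $a$ or $b$, so one of these items has a repeat. Hence at most one item of $S_v$ has no repeat.

Now let $(Y+a,u)$ be a repeat. If $S_u$ has an item $c\ne a$, then by F1 $(Y+a+c,u)$ is a double owned by $(Y,v)$. Suppose instead that $t(u)=t(v)$. By our ordering rule, the pool of $u$ had at least $r\ge2$ uncleared items on arrival at $v$. Let $c\ne a$ be one of them. By F1 and F2, the set $Y+a+c$ reaches $v$ and is later tested with this pool. That visit is a double owned by $(Y,v)$.
\end{IEEEproof}

It follows that the bracket in Lemma \ref{count} is at most
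\[ G_r=r+\rho-(1+\rho)^r \]
when $r\ge2$. It is at most $0$ when $r\le1$. Note that $G_1=0$ and
\begin{equation}\label{diff}
G_{r+1}-G_r=1-\rho(1+\rho)^r.
\end{equation}
If $p\ge p^*$, then $\rho(1+\rho)\ge1$, so $G_r\le0$ for all $r\ge1$ and $\bar T'\ge n$. This recovers Ungar's theorem.

Suppose that $(Y,v)$ is tidy. Let $u$ be the first node at which the sets $Y+a$, for $a\in S_v$, do not all have the same outcome. Then $u$ gives a repeat for some $a$, so $S_u=\{a\}$ and $t(u)>t(v)$. We call $u$ the \emph{splitting node} and $a$ the \emph{leader}. If $r=2$, the other item $b$ is the \emph{follower}. These items behave as they do in Algorithm \ref{pair}.

\begin{lemma}\label{follow}
If $(Y,v)$ is tidy with $r=2$, then on the path of $Y+a$ the follower $b$ is cleared in a stage later than $t(u)$.
\end{lemma}

\begin{IEEEproof}
The pool that clears $b$ comes after $v$, contains $b$ and misses $Y$. If its stage were at most $t(u)$, then by F2 it would also be tested on $Y+b$ after $v$. That would be a repeat for $b$, whereas the only repeat is for $a$.
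\end{IEEEproof}

\subsection{The value of an item}

Assume from here until the final paragraph that $p_0\le p\le p^*$. We construct a dual solution to the scheduling problem behind Algorithm \ref{main}. One can think of $V_j(d)$ as the saving available from an item that has $j$ rounds and $d+1$ tests left.

\begin{lemma}\label{value}
There are numbers $V_j(d)\in[0,\sigma]$, for $0\le j\le J$ and $0\le d\le\Delta-1$, which are nondecreasing in $j$ and in $d$, and satisfy
\begin{equation}\label{dual}
V_j(d')+V_j(d)\ge g+pV_{j-1}(d-1)\qquad(j,d,d'\ge1).
\end{equation}
In particular, $V_j(d)\ge g/2$ whenever $j,d\ge1$.
\end{lemma}

\begin{IEEEproof}
If $J=0$ or $\Delta=1$, take $V=0$. Otherwise define, for $j=J,J-1,\dots,0$,
\[ m_j=p^{-e_j}+\sum_{h=j+1}^{e_j}m_h,\qquad\ell_j=\frac\gamma N\,p^jm_j. \]
Multiply the first equation by $f_j$ and sum over $j$. By \eqref{balance} and \eqref{mass} we get $m_0=N$, so $\ell_0=\gamma$. Also $\ell_1\ge\dots\ge\ell_J$: these numbers are equal if $\Delta=2$, while $m_j\ge m_{j+1}$ if $\Delta\ge3$.

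Set $V_j(d)=\gamma-E_j(d)$, where $E_j(d)=\ell_0$ if $j=0$ or $d=0$, and otherwise
\[ E_j(d)=\min\big\{E_{j-1}(d),\ \ell_j,\ pE_{j-1}(d-1)-\ell_j\big\}. \]
Then $V$ is nondecreasing in $j$, so it is nonnegative. By induction on $j$, it is also nondecreasing in $d$. The last two terms of the minimum give $E_j(d')+E_j(d)\le pE_{j-1}(d-1)$. This is \eqref{dual}, because $g=(2-p)\gamma$.

It remains to show that $E_J(\Delta-1)\ge\gamma/N$. Unrolling the recursion gives
\[ E_J(\Delta-1)=p^k\ell_j-\sum_{i=1}^kp^{i-1}\ell_{h_i} \]
for some $k\ge0$ and $J\ge h_1>\dots>h_k>j\ge0$. Here $k\le\Delta-2$ if $j\ge1$, and $k\le\Delta-1$ if $j=0$. In both cases $j+k\le e_j$. Since $h_i\ge j+k+1-i$ and $\ell_1\ge\dots\ge\ell_J$, the right-hand side is at least
\[ \frac\gamma N\,p^{j+k}\Big(m_j-\sum_{h=j+1}^{j+k}m_h\Big)\ge\frac\gamma N\,p^{j+k-e_j}\ge\frac\gamma N. \]
\end{IEEEproof}

\subsection{Paying for the savings}

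An early negative visit $(Y,v)$ with $r\ge2$ is \emph{blocked} if some item of $S_v$ has been in $\Delta-1$ pools before $v$. Otherwise it is \emph{open}.

For an open visit and $i\in S_v$, put $j=\lfloor(s-t(v))/2\rfloor$, and let $d$ be $\Delta-1$ minus the number of pools before $v$ that contain $i$. Then $j,d\ge1$, and we define
\[ W_v(i)=\frac{V_j(d)}q,\quad W'_v(i)=\frac{V_{j-1}(d-1)}q,\quad\omega=\frac g{2q}. \]
Lemma \ref{value} and the bound $\sigma\le g/(2-p)\le2g/3$ give
\begin{equation}\label{range}
\omega\le W_v(i)\le\sigma/q\le4\omega/3.
\end{equation}
Moreover $G_2=1-\rho-\rho^2=g/q^2=2(1+\rho)\omega$. So $\omega$ is decreasing in $\rho$, and in our range
\begin{equation}\label{numbers}
0.44<\rho<0.62,\qquad0\le\omega<0.13.
\end{equation}

An \emph{account} is a pair $(X,i)$ with $i\notin X$. When we say that it pays $x$, the amount transferred is $xw(X)$. Each open visit $(Y,v)$ receives the following payments.
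\begin{enumerate}
\item[P1.] For each $i\in S_v$, the account $(Y,i)$ pays $W_v(i)$.
\item[P2.] If the visit is tidy with $r=2$, leader $a$ and follower $b$, then $(Y+b,a)$ pays $W_v(a)$, and $(Y+a,b)$ pays $W_v(b)-W'_v(b)$.
\item[P3.] If the visit is tidy with $r=3$ and leader $a$, then for both $b\in S_v-a$, the account $(Y+b,a)$ pays $2\omega/3$.
\end{enumerate}
Let $Iw(Y)$ be the total received by $(Y,v)$, with $I=0$ if the visit is not open.

An account may overspend its budget $\sigma/q$ if its item is in several unresolved pools at once. The next lemma shows that this always produces doubles, which more than make up for the excess.

\begin{lemma}\label{pay}
We have
\[ \sum_{(Y,v)}w(Y)\,I\le\sigma n+\frac38\sum_{(Y,v)}w(Y)\,\rho^2B. \]
\end{lemma}

\begin{IEEEproof}
Fix an account $(X,i)$. Let $v_1,\dots,v_m$ be the nodes, in order along the path of $X$, at which it pays under P2 or P3. Let $v_{m+1}$ be the later node at which $i$ is cleared. Put $W_k=W_{v_k}(i)$ for $k\le m$. Let $W_{m+1}$ be the account's payment under P1, or $0$ if it makes none. By monotonicity of $V$,
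\[ \sigma/q\ge W_1\ge\dots\ge W_{m+1}\ge0. \]

For $k\le m$, the set $X\cap S_{v_k}$ consists of a single item $c_k$, and the $k$th payment goes to the tidy visit $(X-c_k,v_k)$. Let $u_k$ be its splitting node. Both $X$ and $X_k=X-c_k+i$ reach $u_k$. Call the $k$th payment \emph{overlapping} if $k<m$ and $t(v_{k+1})\le t(u_k)$.

\emph{A payment that is not overlapping is at most $W_k-W_{k+1}$.} Suppose first that $i$ is the leader. Then $i$ is cleared at $u_k$, so $k=m$. As $|S_{u_k}|=1$, we have $W_{m+1}=0$, and by \eqref{range} the payment is at most $W_m$. Suppose next that $i$ is the follower. Then $t(v_{k+1})>t(u_k)>t(v_k)$, where for $k=m$ we use Lemma \ref{follow}. So between $v_k$ and $v_{k+1}$ the stage advances by at least two, and $i$ uses at least one test. Hence $W_{k+1}\le W'_{v_k}(i)$, as required.

These payments and the one under P1 therefore total at most $\sigma/q$. The accounts have total weight $qn$, so this contributes at most $\sigma n$.

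\emph{An overlapping payment gives a double of weight $w(X)$ with an early owner.} Let $P$ be the pool of $v_{k+1}$. By F2, it is also tested on $X_k$, at some node $u$ after $v_k$. The set $X-c_{k+1}$ reaches $v_{k+1}$, so it is positive at $v_k$, which shows that $c_{k+1}\ne c_k$. Hence $X_k\cap P=\{i,c_{k+1}\}$. The set $X_k\setminus P=X-c_k-c_{k+1}$ misses $S_{v_k}$, while $X_k$ is positive at $v_k$. So their paths part at or before $v_k$. Thus $(X_k,u)$ is a double with an early owner, and $w(X_k)=w(X)$. We charge the payment to this double.

Finally, we bound the charge on a given double $(X',u)$. There are two choices for $i\in X'\cap S_u$. Each choice determines the recipient of the payment: it is $(X'-i,v)$, where $v$ is the node at which the paths of $X'$ and $X'-i$ part. Accounts with item $i$ pay this recipient at most once under P2, or at most twice under P3. By \eqref{range}, they pay at most $4\omega/3$ in either case. So the double is charged at most $8\omega/3<3/8$ times its weight.
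\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{con}]
Lemmas \ref{count} and \ref{pay} give
\begin{equation}\label{final}
(1-\sigma)n-\bar T'\le\sum_{(Y,v)}w(Y)\,(Q-I),
\end{equation}
where
\[ Q=r(1+\rho)-(1+\rho)^r-\rho R-\tfrac58\rho^2B. \]
If $r\le1$, then $Q\le0$. If $r\ge2$, Lemma \ref{repeat} gives $Q\le G_r$. If in addition the visit is not tidy, that lemma and \eqref{numbers} give
\begin{equation}\label{untidy}
Q\le G_r-\tfrac58\rho^2\le G_r-2\rho\omega.
\end{equation}
We also need the inequality
\begin{equation}\label{triple}
G_3\le\big(3+\tfrac43\rho\big)\omega.
\end{equation}
After multiplying by $6(1+\rho)$, it reads
\[ 6\rho^4+20\rho^3+17\rho^2-5\rho-3\ge0. \]
This polynomial exceeds $0.019$ at $\rho=0.44$, and is increasing from there on.

We now show that $Q\le I$ for every open visit. By P1 and \eqref{range}, we always have $I\ge r\omega$.
\begin{itemize}
\item \emph{$r=2$, tidy.} By P1, P2 and \eqref{dual},
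\[ I=(1+\rho)\big(W_v(a)+W_v(b)\big)-\rho W'_v(b)\ge g/q^2=G_2. \]
\item \emph{$r=2$, not tidy.} By \eqref{untidy}, $Q\le G_2-2\rho\omega=2\omega$.
\item \emph{$r=3$, tidy.} By P1, P3 and \eqref{triple}, $I\ge3\omega+\frac43\rho\omega\ge G_3$.
\item \emph{$r=3$, not tidy.} By \eqref{untidy} and \eqref{triple}, $Q\le3\omega$.
\item \emph{$r\ge4$.} Since $\rho(1+\rho)^3\ge3\rho>1$, equation \eqref{diff} gives $G_r\le G_3$. By \eqref{triple} and \eqref{numbers}, $G_3\le4\omega$.
\end{itemize}

That leaves the blocked visits. For such a visit $(Y,v)$, choose $b\in S_v$ whose $\Delta$th test is at $v$, and choose $a\in S_v-b$. When the defective set is $X=Y+a$, item $b$ is nondefective, is uncleared after $v$, and is in no further pool of the original algorithm. Hence $b\in\mathcal M$. The pair $(X,b)$ determines $v$, and so also $Y=X\setminus S_v$. Therefore $\rho\sum w(Y)\le M$, where the sum is over blocked visits. Since $Q\le G_r\le\rho$ by \eqref{cube}, these visits contribute at most $M$ to \eqref{final}.

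With \eqref{modify}, we conclude that
\[ \bar T\ge(1-\sigma)n-2M=A_{s,\Delta}\,n-2M. \]

For $p>p^*$, we saw after \eqref{diff} that $\bar T'\ge n$, so $\bar T\ge n-M$. In either range, the theorem is immediate if $\bar T>n$, so suppose $\bar T\le n$. For $\delta>0$, let $\mu(\delta)$ be the unique positive solution of $\min\{p,q\}\,\mu e^{-C/\mu}=\delta$, and put $\mu(0)=0$. Then $\mu(\delta)\to0$ as $\delta\to0$, and Lemma \ref{last} gives $M\le\mu(\delta)n$. The theorem follows with $\eta=2\mu$.
\end{IEEEproof}

\begin{thebibliography}{17}

\bibitem{dorfman} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.

\bibitem{survey} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, pp.~196--392, 2019.

\bibitem{rates} M.~Aldridge, ``Rates of adaptive group testing in the linear regime,'' in \emph{Proc. IEEE ISIT}, 2019, arXiv:1901.09687.

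\bibitem{hwang} F.~K. Hwang, ``A method for detecting all defective members in a population by group testing,'' \emph{J. Amer. Statist. Assoc.}, vol.~67, pp.~605--608, 1972.

\bibitem{ungar} P.~Ungar, ``The cutoff point for group testing,'' \emph{Comm. Pure Appl. Math.}, vol.~13, pp.~49--54, 1960.

\bibitem{yao} Y.~C. Yao and F.~K. Hwang, ``On optimal nested group testing algorithms,'' \emph{J. Statist. Plann. Inference}, vol.~24, 1990.

\bibitem{zaman} N.~Zaman and N.~Pippenger, ``Asymptotic analysis of optimal nested group-testing procedures,'' \emph{Probab. Engrg. Inform. Sci.}, vol.~30, 2016.

\bibitem{MS} Y.~Malinovsky and V.~Skorniakov, ``The optimality of a nested generalized pairwise group testing procedure,'' 2025, arXiv:2506.15797.

\bibitem{individual} M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019, arXiv:1801.08590.

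\bibitem{twostage} M.~Aldridge, ``Conservative two-stage group testing in the linear regime,'' 2020, arXiv:2005.06617.

\bibitem{nested} I.~Armend\'ariz, P.~A. Ferrari, D.~Fraiman, J.~M. Mart\'inez, and S.~Ponce Dawson, ``Group testing with nested pools,'' 2020, arXiv:2005.13650.

\bibitem{MT} M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: Optimal two-stage algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{COGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' 2019, arXiv:1911.02287.

\bibitem{GGJZ} V.~Gandikota, E.~Grigorescu, S.~Jaggi, and S.~Zhou, ``Nearly optimal sparse group testing,'' 2017, arXiv:1708.03429.

\bibitem{sparse} O.~Gebhard, M.~Hahn-Klimroth, O.~Parczyk, M.~Penschuck, M.~Rolvien, J.~Scarlett, and N.~Tan, ``Near optimal sparsity-constrained group testing: Improved bounds and algorithms,'' 2020, arXiv:2004.11860.

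\bibitem{ABJ} M.~Aldridge, L.~Baldassini, and O.~Johnson, ``Group testing algorithms: Bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, pp.~3671--3687, 2014.

\bibitem{harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, pp.~13--20, 1960.

\end{thebibliography}

\end{document}
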